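# Slow STDP with soft bounds is chaotic: an η log(1/η) law for a tonically firing integrate-and-fire neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a leaky integrate-and-fire neuron with suprathreshold bias, reset by subtraction, and finitely many instantaneous excitatory Poisson synapses. The synapses follow Hebbian spike timing dependent plasticity (STDP) with exponential windows and learning rate $\eta$. We prove that under soft weight bounds an infinitesimal perturbation of one weight grows exponentially at a rate of order $\eta\log(1/\eta)$, and we determine this rate up to $O(\eta)$. Such a neuron is therefore sensitive for all small $\eta$, however stable its averaged weight dynamics may be. In contrast, the additive rule with hard bounds is insensitive for small $\eta$, provided the mean drift of each synapse vanishes nowhere.

## 1. Introduction

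STDP strengthens a synapse whose spikes precede those of the neuron and weakens one whose spikes follow them. In the additive rule the update ignores the current weight, which is confined by a ceiling and a floor [2]. In rules with soft bounds, such as the multiplicative rule, the update fades near the ends of the weight range. Weight dependence is the standard way to stabilize STDP [3, 4]. Stability is usually judged from the mean drift of the weights or from their stationary distribution [3, 4, 5].

Sengupta, Gurumoorthy and Banerjee [1] studied a different kind of stability, that of a single trajectory under a fixed input. They attached a perturbation matrix to each spike event and observed that all these matrices are non-negative. They argued that for the additive rule the product is unbounded in the absence of ceiling and floor events. Their simulations, with such events inserted at random, showed that frequent ones suppress the growth. They obtained no growth rate, and left other rules and a criterion for sensitivity open.

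We ask: *"How does the growth rate of this product depend on the learning rate?"* Both the amplifying entries and the restoring force of a soft bound have size $\eta$. One would therefore expect a rate of order $\eta$, negative when the restoring force is strong. For the neuron studied here this is false. The amplification carries an extra factor $\log(1/\eta)$, so it wins when learning is slow.

Plasticity is known to induce chaos in large rate networks, by mean-field theory and simulation [6]. The closest rigorous result that we know is that of De Simoi, Liverani, Poquet and Volk [7]. They found fast-slow maps with a positive central exponent at a sink of the averaged system. Their fast variable is expanding and the sign depends on parameters, whereas ours is contracting and the sign is forced.

Our logarithm is a singularity of the kind found by Derrida and Hilhorst [8]. These have been analyzed for independent $2\times2$ matrices [9, 10] and in a diffusion limit [11], where logarithms occur when the tail index of Kesten [12] is an integer. Our matrices are dependent, and the neuron holds the index at one without tuning. Related heavy tails for detuned oscillators under common noise appear in [13]. The proofs use perturbed test functions [14] and a version of the stochastic phase of [15].

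### 1.1 A simple example

Take multiplicative STDP with a narrow weight range. With its weights frozen, the neuron forgets a perturbation of its potential exponentially fast (Section 3.6). The averaged equation for the weights is a strict contraction (Section 3.5). Both halves of the system are thus stable. Nevertheless, by Corollary 1.2, the coupled system amplifies a perturbation of any one synapse exponentially once $\eta$ is small.

### 1.2 Brief exposition of the results

All results concern the model of Section 2. Synapse $i$ has input rate $\nu_i$, and $f_+(w_i)$ and $f_-(w_i)$ are its potentiation and depression amplitudes. Three quantities refer to the *frozen* neuron, whose weights are held at $w$:

- $r(w)$ is its firing rate.
- $\eta F(w)$ is the long-run mean of the weight updates per unit time, to first order in $\eta$.
- $\kappa(w)>0$ is the constant defined in (3.5).

Put
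$$\gamma(w)=\frac{\Gamma(w)}{\kappa(w)},\qquad \Gamma(w)=\sum_{i=1}^m\nu_i\,\bigl(f_+(w_i)+f_-(w_i)\bigr)\,\frac{\partial r}{\partial w_i}(w).$$
The STDP window enters $\gamma$ only through $f_++f_-$, the height of its jump at zero lag.

Let $\mathbb A^*(t)$ be the product of the perturbation matrices up to time $t$. Let $\mathbb A(t)$ be the product along the same trajectory when ceiling and floor events erase nothing. Under soft bounds the two coincide.

**Theorem 1.1.** *The function $\gamma$ is Lipschitz and strictly positive. There are $C,\eta_0>0$ such that the following holds for $0<\eta<\eta_0$ and all initial potentials and weights. Let $\omega(0)\neq0$ be a non-negative perturbation of the weights, let $\omega(t)$ be the weight part of its image under $\mathbb A(t)$, and set*
$$\mathcal R_t=\log\frac{|\omega(t)|}{|\omega(0)|}-\eta\log\frac1\eta\int_0^t\gamma(w(t'))\,dt'.$$
*Then*
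$$|\mathbb E\,\mathcal R_t|\le C(1+\eta t)\quad\text{for all }t,\qquad \limsup_{t\to\infty}\frac{|\mathcal R_t|}{t}\le C\eta\quad\text{almost surely.}$$
*The second bound also holds with $\log\|\mathbb A(t)\|$ as the first term of $\mathcal R_t$.*

**Corollary 1.2.** *Assume soft bounds. There is $c>0$ such that, for all small $\eta$, almost surely*
$$\liminf_{t\to\infty}t^{-1}\log\|\mathbb A^*(t)\|\ge c\,\eta\log(1/\eta).$$
*Suppose also that $(w-w^*)\cdot F(w)\le-c_0|w-w^*|^2$ for all $w$, with some weight vector $w^*$ and some $c_0>0$. Then almost surely every limit point of $t^{-1}\log\|\mathbb A^*(t)\|$ equals $\gamma(w^*)\,\eta\log(1/\eta)+O(\eta)$.*

**Theorem 1.3.** *Consider the additive rule $f_\pm\equiv A_\pm>0$ with hard bounds. Suppose that no component of $F$ has a zero. Then there is $c>0$ such that, for all small $\eta$, almost surely*
$$\limsup_{t\to\infty}t^{-1}\log\|\mathbb A^*(t)\|\le-c.$$
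*The hypothesis holds if $|A_+\tau_+-A_-\tau_-|>2A_+T$, where $\tau_\pm$ are the STDP time constants and $T$ is the firing period without input.*

The heuristic reason for the logarithm is as follows. Raising a frozen weight raises the firing rate, so the mean advance of the $n$th spike grows linearly in $n$. The typical advance stays bounded, because the neuron locks to its input. The mean is therefore carried by rare bursts, and the advance per unit weight exceeds $x$ with probability about $1/(\kappa x)$. STDP turns advances back into weight, and this feedback cuts the bursts off at $x\approx1/\eta$. The truncated mean is $\kappa^{-1}\log(1/\eta)$.

## 2. Phase space dynamics

Time is measured in membrane time constants. The potential $V\in[0,1)$ obeys $\dot V=I-V$ with $I>1$. The $m$ synapses receive independent Poisson trains of rates $\nu_i>0$, and $\nu=\sum\nu_i$. The weights lie in $\mathcal W=[w_{\min},w_{\max}]^m$, where $0<w_{\min}<w_{\max}<1$.

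An input spike at synapse $i$ adds $w_i$ to $V$. Whenever $V\ge1$, the neuron fires and $V$ is lowered by $1$. This is the spike response model with a constant bias, postsynaptic potential $e^{-t}$ and after-hyperpolarization $-e^{-t}$. An output spike is *triggered* if it occurs at an input spike, and *spontaneous* otherwise.

The trace $x_i$ rises by $1$ at each input spike of synapse $i$ and decays with time constant $\tau_+$. The trace $y$ rises by $1$ at each output spike and decays with time constant $\tau_-$. All traces start at zero. The rule is
$$w_i\leftarrow w_i-\sigma(\eta y)f_-(w_i)\ \text{ at an input spike of }i,\qquad w_j\leftarrow w_j+\sigma(\eta x_j)f_+(w_j)\ \text{ for all $j$ at an output spike}.$$
Each update is followed by truncation to $[w_{\min},w_{\max}]$. An input spike delivers the weight it finds, then depresses it, then raises $x_i$. A triggered output spike is processed last.

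We assume that $f_\pm\ge0$ are $C^1$ and $f_++f_->0$. The function $\sigma$ keeps a rare, very large trace from causing an overshoot. We assume that it is $C^2$, with
$$\sigma(0)=0,\quad\sigma'(0)=1,\quad0\le\sigma'\le1,\quad\sigma''\text{ bounded},\quad\sigma(s)|f_\pm'(a)|\le\tfrac12\ \text{ for all }s,a.$$
It may be the identity near $0$, and for the additive rule we take it to be the identity everywhere.

The bounds are *soft* if $f_+(w_{\max})=f_-(w_{\min})=0$. Truncation then never occurs. The multiplicative rule has $f_+(a)=A_+(w_{\max}-a)$ and $f_-(a)=A_-(a-w_{\min})$.

We use the phase $\varphi=\log\frac I{I-V}\in[0,T)$, where $T=\log\frac I{I-1}$. It moves at unit speed. The perturbation vector is
$$(\psi,\omega,q)=(\delta\varphi,\ \delta w,\ -\delta y).$$
Between events $\psi$ and $\omega$ are constant and $\dot q=-q/\tau_-$. This decay replaces the death events of [1].

### 2.1 Birth of a spontaneous output spike

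The perturbed spike comes earlier by $\psi$. It meets larger input traces and leaves an older output trace. Hence $\psi$ is unchanged and
$$\omega_j\leftarrow\bigl(1+\sigma(\eta x_j)f_+'(w_j)\bigr)\omega_j+\eta\,\sigma'(\eta x_j)f_+(w_j)\frac{x_j}{\tau_+}\psi,\qquad q\leftarrow q+\frac\psi{\tau_-}.\tag{2.1}$$

### 2.2 Birth of an input spike

Extend $V(\varphi)$ to the line by $V(\varphi+T)=V(\varphi)+1$, and put $g(\varphi,a)=V^{-1}(V(\varphi)+a)$. An input spike at synapse $i$ applies the circle homeomorphism $g_i=g(\cdot,w_i)$ to the phase. The derivatives
$$g_i'=\frac{V'}{V'\circ g_i},\qquad p_i:=\partial_ag(\cdot,w_i)=\frac1{V'\circ g_i}$$
lie between positive constants. The perturbation changes by
$$\psi\leftarrow g_i'\psi+p_i\omega_i,\qquad\omega_i\leftarrow\bigl(1-\sigma(\eta y)f_-'(w_i)\bigr)\omega_i+\eta\,\sigma'(\eta y)f_-(w_i)\,q.\tag{2.2}$$
A triggered output spike does not move under the perturbation. It only multiplies each $\omega_j$ by $1+\sigma(\eta x_j)f_+'(w_j)$, and we count it as part of the input event.

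### 2.3 Ceiling and floor events

The matrices (2.1) and (2.2) are non-negative, as in [1]. Their product, with the decay of $q$, is $\mathbb A(t)$. To form $\mathbb A^*(t)$ we also set $\omega_j$ to zero whenever $w_j$ is truncated.

Almost surely no input spike coincides with a spontaneous spike or brings $V$ exactly to $1$. Small perturbations then preserve the order and type of the events in a bounded interval. Under soft bounds, $\mathbb A(t)$ is therefore the derivative of the dynamics under fixed input, at all times other than event times.

## 3. Sensitivity analysis

Constants $c,C>0$ depend only on the model and not on $\eta$. A subscript marks any further dependence. We write $\ell=\log(1/\eta)$ and use the $\ell^1$ norm for $\omega$.

### 3.1 Time averages

Let $\tau=\max(\tau_+,\tau_-)$ and $B(t)=1+\sum e^{-(t-t')/\tau}$, summed over all input spike times $t'\le t$. Every moment of $B(t)$ is bounded in $t$. An interval of length $a$ with $n$ input spikes contains at most $1+Ia+n$ output spikes. It follows that $x_i\le B$ and $y\le CB$, so each event changes $w$ by $O(\eta B)$.

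Let $\Phi$ be a function of the state, the perturbation vector and $B$. Write $\Delta_i\Phi$ for its jump at an input event of synapse $i$, and $\mathcal J\Phi$ for its jump at a spontaneous spike. Its generator is $\mathcal A\Phi=\dot\Phi+\sum\nu_i\Delta_i\Phi$. Compensating the Poisson jumps gives
$$\Phi_t=\Phi_0+\int_0^t\mathcal A\Phi+\sum\nolimits_t\mathcal J\Phi+M_t.\tag{3.1}$$
Here $\sum_t$ runs over the spontaneous spikes up to time $t$, with summands evaluated just before the spike.

If $|\Delta_i\Phi|\le C_\eta B^k$, then $M$ is a martingale with $\mathbb EM_t^2\le C_\eta t$, so $M_t/t\to0$ almost surely. We write $X_t\preceq Y_t$ if $X_t\le Y_t+M_t$ for a martingale of this kind. Such a bound holds both in expectation and, after division by $t$, almost surely as $t\to\infty$. When only an upper bound is wanted, we replace $\Delta_i\Phi$ by an upper bound of size $O(B^k)$ before compensating.

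Put $[X]_t=\int_0^tX+\sum_tX$. If $0\le W\le CB^k$, then (3.1) applied to $\varphi W/T$ gives
$$\sum\nolimits_tW\preceq W_0+\int_0^t\Bigl(W/T+\max(\dot W,0)+\sum_i\nu_i(W+\Delta_iW)\Bigr).\tag{3.2}$$
For $k\ge1$ we have $\mathcal AB^k\le-c_kB^k+C_k$. With (3.2) this gives $B_t^k+[B^k]_t\preceq C_k(1+t)$. In particular $B_t/t\to0$ almost surely.

### 3.2 The frozen neuron

Call a function on $[0,T)\times\mathcal W$ *regular* if it is Lipschitz, and *periodic* if its values at $0$ and $T-$ agree. Call it *admissible* if it is bounded and is Lipschitz as a map from $\mathcal W$ to $L^1[0,T)$.

The phases that $g(\cdot,a)$ and $g(\cdot,a')$ send to opposite sides of $T$ have measure $O(|a-a'|)$. Hence $g_i'$ and $p_i$ are admissible, and so is $\chi\circ g_i$ for regular $\chi$, with $g_i$ taken modulo $T$. Define
$$\mathcal L\chi=\chi'+\sum_i\nu_i(\chi\circ g_i-\chi),\qquad\mathcal M\chi=\chi'+\sum_i\nu_i(g_i'\,\chi\circ g_i-\chi).$$
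Identities involving these operators are meant almost everywhere in $\varphi$. Since $g_i$ is a bi-Lipschitz circle homeomorphism,
$$\int_0^T\mathcal M\chi=\chi(T-)-\chi(0).\tag{3.3}$$
This conservation law is the source of the logarithm.

**Lemma 3.1.** *Let $S$ be admissible. Each of the following equations has a regular periodic solution.*

(a) *$\mathcal Mh=0$ with $\int h=1$. Moreover $c\le h\le C$.*

(b) *$\mathcal M\chi=S$, if $\int S=0$ for every $w$.*

(c) *$\mathcal L\chi=S-\pi_w(S)$. Here $\pi_w$ is a probability measure with density in $[c,C]$, independent of $S$, and $\pi_w(S)$ is Lipschitz in $w$.*

(d) *$(\lambda-\mathcal L)\chi=S$ and $(\lambda-\mathcal M)\chi=S$, for fixed $\lambda>0$.*

*Proof.* For $\lambda\ge0$ let $R_\lambda S(\varphi)=\int_0^\infty e^{-(\nu+\lambda)t}S(\varphi+t)\,dt$, with $S$ extended periodically. This is the periodic solution of $(\nu+\lambda)\chi-\chi'=S$. The kernel of $R_\lambda$ on the circle lies between positive constants. Thus $R_\lambda$ maps $L^1$ to $L^\infty$, and bounded functions to Lipschitz functions.

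Put $K\chi=\sum\nu_i\,\chi\circ g_i$ and $\tilde K\chi=\sum\nu_ig_i'\,\chi\circ g_i$. The equations become fixed point problems with linear part $R_\lambda K$ or $R_\lambda\tilde K$. For $\lambda>0$ these operators have norm $\nu/(\nu+\lambda)$ on $L^\infty$ and $L^1$ respectively, which solves (d).

For $\lambda=0$ both have kernels in $[c,C]$. The operator $R_0\tilde K$ preserves integrals. By Doeblin's argument it contracts the mean-zero part of $L^1$, uniformly in $w$. This solves (a), and (b) with $\int\chi=0$. The operator $R_0K$ is a Markov kernel and contracts $L^\infty$ modulo constants. This solves (c) with $\chi(0)=0$ and $\pi_w(S)=\nu\mu_w(R_0S)$, where $\mu_w$ is the invariant law of $R_0K$.

The fixed point equations show that the solutions are uniformly bounded and Lipschitz in $\varphi$. The difference of the solutions for $w$ and $w'$ solves an equation of the same type, with a source of $L^1$ norm $O(|w-w'|)$. In (a) and (b) this source has mean zero. The contraction and the smoothing by $R_\lambda$ bound the difference by $C|w-w'|$ in the supremum norm. The same bound follows for the constant in (c). ∎

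By (c) and (3.1), $\pi_w(S)$ is the long-run average of $S$ in the frozen neuron. Define the admissible functions
$$\rho_i=\frac{g_i'\,h\circ g_i}h,\qquad e_i=p_i\,h\circ g_i,\qquad D=\sum_i\nu_i(\rho_i-1)^2,\qquad D_1=\sum_i\nu_i(\rho_i\log\rho_i-\rho_i+1).$$
The first two lie in $[c,C]$, and $D_1\ge cD$. The equation $\mathcal Mh=0$ reads
$$h'/h=-\sum_i\nu_i(\rho_i-1).\tag{3.4}$$
We set
$$\kappa(w)=\int_0^ThD_1\,d\varphi=T\,h(0,w)-1.\tag{3.5}$$
For the second equality, note that $V'=Ie^{-\varphi}$ on $[0,T)$, so $\log\rho_i=U\circ g_i-U$ with $U=\varphi+\log h$. A change of variables and (3.4) turn the integral into $\int Uh'=\int\varphi h'$.

**Lemma 3.2.** *We have $\int D\ge c$. The functions $\kappa$ and $a_i:=\nu_i\pi_w(e_i)$ are Lipschitz and lie in $[c,C]$. The firing rate satisfies $r\ge1/T$ and $\partial r/\partial w_i=a_i$.*

*Proof.* If $\int D=0$, then (3.4) makes $h$ constant, and so $g_i'\equiv1$. But $g_i'=(I-V)/(I-V-w_i)>1$ when $V<1-w_i$. Compactness of $\mathcal W$ gives $\int D\ge c$. The claims about $\kappa$ and $a_i$ now follow from Lemma 3.1.

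Let $H(\varphi)=\int_0^\varphi h$ on the line, so that $H(\varphi+T)=H(\varphi)+1$. In $H\circ g_i$ we do not reduce $g_i$ modulo $T$. The function
$$h+\sum_i\nu_i(H\circ g_i-H)\tag{3.6}$$
has derivative $\mathcal Mh=0$, so it is constant. It is the generator of $H$ evaluated at the unwrapped phase, which is within $1$ of the spike count. The constant is therefore $r(w)$, and $r\ge\max h\ge1/T$.

Using the same $H$ for the neuron with weights $w'$ gives
$$r(w')-r(w)=\sum_i\nu_i\int_{w_i}^{w_i'}\pi_{w'}\bigl[h(g(\cdot,a),w)\,\partial_ag(\cdot,a)\bigr]\,da.$$
The bracket is within $O(|w-w'|)$ of $e_i(\cdot,w')$ in $L^1$. Hence $\partial r/\partial w_i=a_i$. ∎

### 3.3 The tail of the timing perturbation

In this subsection and the next, the perturbation evolves by $\mathbb A(t)$. It starts from a non-negative vector with $\omega\ne0$ and $\psi,q\le|\omega|$. Put
$$u=h(\varphi,w)\,\psi,\qquad v=\sum_ia_i(w)\,\omega_i.$$
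Let $\Theta$ denote any factor in $[c,C]$ that equals $1+O(\eta B)$. Between events $\dot u=uh'/h$ and $\dot v=0$. By (2.1) and (2.2), the values just after an event are
$$\begin{aligned}\text{input at }i:&\quad u^+=\Theta(\rho_iu+e_i\omega_i),&&v^+=\Theta v+\eta\beta_iq,&&q^+=q;\\ \text{spontaneous}:&\quad u^+=\Theta u,&&v^+=\Theta v+\eta\beta_0\psi,&&q^+=q+\psi/\tau_-.\end{aligned}\tag{3.7}$$
Here $0\le\beta_i\le C$, $0\le\beta_0\le CB$, and
$$\beta_i=a_if_-(w_i)+O(\eta B),\qquad\beta_0=\sum_ja_jf_+(w_j)x_j/\tau_++O(\eta B^2).$$

**Proposition 3.3.** *For $b\in[\eta,1]$ put $Z=bu/v$, $P=bq/v$ and $W=(Z^2+P^2)/(1+Z^2+P^2)$. For every $k\ge0$, with constants independent of $b$,*
$$[B^kW]_t\preceq C_kb(1+t),\qquad\log(1+Z_t^2+P_t^2)\preceq Cb(1+t).$$

*Proof.* The feedback terms in $v^+$ are non-negative. At an input event we therefore have $Z^+\le\Theta(\rho_iZ+Cb)$ and $P^+\le\Theta P$. At a spontaneous spike we have $Z^+\le\Theta Z$ and $P^+\le\Theta(P+CZ)$.

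Each function of $(Z,P)$ used below is non-decreasing, and its derivatives $\partial_Z$, $Z\partial_Z$ and $P\partial_P$ are bounded. So the factors $\Theta$ and the term $Cb$ can be dropped at a cost of $CbB$. Each of these functions is initially $O(b)$.

*Step 1: the variable $Z$.* Let $G=Z^2/(1+Z)^2$. Let $\chi=R_\lambda D$ with $\lambda=1+2\sup|h'/h|$. Then $\chi$ is regular and periodic, and $\chi\ge c$ by Lemma 3.2. For a small constant $\varepsilon$, the function
$$\Phi_1=\log(1+Z)-\varepsilon\chi G$$
is non-negative and non-decreasing in $Z$.

Put $\delta_i=(\rho_i-1)Z/(1+Z)$. By (3.4), the logarithm contributes
$$\sum_i\nu_i\bigl(\log(1+\delta_i)-\delta_i\bigr)\le-c_1DG$$
to the generator. Since $Z\,\partial_ZG\le2G$, the second term contributes at most
$$\varepsilon\bigl(-\chi'+(\nu+\lambda-1)\chi\bigr)G=\varepsilon(D-\chi)G.$$
For $\varepsilon\le c_1$ we obtain $\mathcal A\Phi_1\le-cG+CbB$, and also $\mathcal J\Phi_1\le CbB$. Thus $\int_0^tG\preceq Cb(1+t)$. We have $\dot G\le CG$, and $G^+\le CG+CbB$ at input events. So (3.2) gives $[G]_t\preceq Cb(1+t)$.

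*Step 2: the variable $P$.* For $\Phi_2=\log(1+Z^2+P^2)$, the decay of $q$ gives
$$\mathcal A\Phi_2\le-cW+CG+CbB.$$
For any $\delta>0$,
$$\mathcal J\Phi_2\le\frac{C(PZ+Z^2)}{1+Z^2+P^2}+CbB\le\delta W+C_\delta G+CbB.$$
As in Step 1, (3.2) gives $\sum_tW\preceq C\int_0^tW+Cb(1+t)$. For small $\delta$ we conclude that $\Phi_2(t)+c\int_0^tW\preceq Cb(1+t)$.

*Step 3: the factor $B^k$.* With $C$ independent of $k$,
$$\mathcal A(B^kW)\le\Bigl(-\frac k\tau B^{k-1}(B-1)+C(B+1)^k\Bigr)W+C_kbB^{k+1},\qquad\mathcal J(B^kW)\le CB^kW.$$
Since $B$ decreases between events, (3.2) gives
$$\sum\nolimits_tB^kW\preceq C\int_0^t(B+1)^kW+C_kb(1+t),$$
again with $C$ independent of $k$. Insert these bounds in (3.1). For large $k$, the total coefficient of $W$ is at most $-B^k+C_k$. Step 2 then gives the claim for large $k$, and hence for all $k$. ∎

Now normalize by $N=v+\eta(u+q)$, and put
$$z=\eta u/N,\qquad s=\eta(u+q)/N,\qquad n_i=\omega_i/N.$$
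Then $0\le z\le s<1$ and $\sum a_in_i=1-s$.

**Corollary 3.4.** *The function $\mathcal E_k=B^k(\eta+\sqrt{\eta s}+s^{3/2})$ satisfies $[\mathcal E_k]_t\preceq C_k\eta(1+t)$.*

*Proof.* Let $j\ge0$ range over the integers with $b=2^j\eta\le1$. If $s>2^{-j}$, then $Z+P>1$ and $W\ge1/3$. Thus
$$[B^k\mathbf 1\{s>2^{-j}\}]_t\preceq C_k2^j\eta(1+t).$$
Now use $s^\alpha\le(2\eta)^\alpha+\sum_j2^{\alpha(1-j)}\mathbf 1\{s>2^{-j}\}$ with $\alpha=1/2$ and $\alpha=3/2$. ∎

### 3.4 The growth rate: proof of Theorem 1.1

Say that $\Phi$ has *rate* $X$ if $\mathcal A\Phi=X+O(\mathcal E_k)$ and $\mathcal J\Phi=O(\mathcal E_k)$ for some fixed $k$. Terms of size $B^k(s+\eta)^{3/2}$ or $\eta\ell B^k(s+\eta)$ are negligible in this sense. We construct a function close to $\log N$ with rate $\eta\ell\gamma(w)$.

Between events $\dot N/N=O(s)$. By (3.7), at each event
$$c\le N^+/N\le CB,\qquad N^+/N=1+O(B(s+\eta)).\tag{3.8}$$
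Consider a linear form
$$\Psi=\psi\Bigl(\chi_0+\sum_j\chi_jx_j\Bigr)+\chi_q(w)\,q$$
with regular coefficients. Both $\eta\Psi/N$ and $\eta\Psi^+/N$ are $O(B(s+\eta))$. So (3.8) gives, at each event,
$$\Delta\log N=\frac{\Delta N}N+O(B^2(s+\eta)^2),\qquad\Delta\frac{\eta\Psi}N=\frac{\eta\,\Delta\Psi}N+O(B^2(s+\eta)^2).\tag{3.9}$$
The same relations hold for time derivatives between events.

*Step 1: from timing to weight.* Take $\chi_q=\tau_-\sum_i\nu_ia_if_-(w_i)$. For $j\ge1$, choose $\chi_j$ with
$$(\mathcal M-1/\tau_+)\chi_j=0,\qquad\chi_j(T-)-\chi_j(0)=a_jf_+(w_j)/\tau_+.$$
To obtain it, subtract a multiple of $\varphi$ and apply Lemma 3.1(d). By (3.3), $\int\chi_j=a_jf_+(w_j)$. Next choose $\chi_0$ with
$$\mathcal M\chi_0=\Gamma h-\sum_j\nu_jg_j'\,\chi_j\circ g_j,\qquad\chi_0(T-)-\chi_0(0)=\chi_q/\tau_-.$$
The right side of the first equation has integral $\Gamma-\sum\nu_ja_jf_+(w_j)=\chi_q/\tau_-$. By (3.3), Lemma 3.1(b) therefore applies after a multiple of $\varphi$ is subtracted.

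At a spontaneous spike, the prescribed jumps cancel the feedback in (3.7), so $\mathcal J(v+\eta\Psi)=O(\eta B^2N)$. Up to an error of the same size,
$$\begin{aligned}\mathcal A(v+\eta\Psi)&=\eta q\Bigl(\sum_i\nu_ia_if_-(w_i)-\frac{\chi_q}{\tau_-}\Bigr)\\&\quad+\eta\psi\Bigl(\mathcal M\chi_0+\sum_j\nu_jg_j'\,\chi_j\circ g_j+\sum_jx_j(\mathcal M-1/\tau_+)\chi_j\Bigr)=\eta\Gamma u.\end{aligned}$$
Since $u+q$ is also a form of the above type, (3.9) shows that
$$\Phi_A=\log N+\eta(\Psi-u-q)/N\quad\text{has rate}\quad\Gamma z.\tag{3.10}$$

*Step 2: the logarithm.* Let $Q(z)=-(z+\eta)\log(z+\eta)$. Put $z^\circ=\rho_iz+\eta e_in_i$ at an input event and $z^\circ=z$ at a spontaneous spike. Then $z^+=\Theta(N/N^+)z^\circ$, so
$$|z^+-z^\circ|\le CB(s+\eta)(z+\eta).$$
Between $z^\circ$ and $z^+$ we have $|Q'|\le C(B+|\log(z+\eta)|)$, by (3.8). It follows that
$$Q(z^+)-Q(z^\circ)=O(B^2(s+\eta)^{3/2}).$$
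Between events, similarly,
$$\frac d{dt}Q(z)=-zQ'(z)\sum_i\nu_i(\rho_i-1)+O(s^{3/2}).$$

On the interval from $\rho_iz$ to $\rho_iz+\eta e_in_i$ we have $Q'=\ell+O(1+\log(1+z/\eta))$. Hence
$$Q(\rho_iz+\eta e_in_i)-Q(\rho_iz)=\eta\ell\,e_in_i+O(\eta+\sqrt{\eta s}).$$
Taylor's formula gives
$$Q(\rho_iz)-Q(z)-(\rho_i-1)zQ'(z)=-\int_1^{\rho_i}\frac{(\rho_i-\theta)z^2}{\theta z+\eta}\,d\theta=-z(\rho_i\log\rho_i-\rho_i+1)+O(\eta).$$
Adding these estimates, $Q(z)$ has rate $\eta\ell\sum\nu_ie_in_i-D_1z$.

*Step 3: averaging over the phase.* By Lemma 3.1, choose regular periodic functions with
$$\mathcal M\chi_*=(D_1-\kappa)h,\qquad\mathcal L\xi_i=a_i-\nu_ie_i.$$
By (3.9), $\eta\chi_*\psi/N$ has rate $(D_1-\kappa)z$. The jumps and the time derivative of $n_i$ are $O(B(s+\eta))$. So $\eta\ell\sum\xi_in_i$ has rate $\eta\ell\sum(a_i-\nu_ie_i)n_i$. Using $\sum a_in_i=1-s$, we find that
$$\Phi_B=Q(z)+\eta\chi_*\psi/N+\eta\ell\sum_i\xi_in_i\quad\text{has rate}\quad\eta\ell-\kappa z.\tag{3.11}$$

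*Step 4: conclusion.* By Lemma 3.2, $\gamma=\Gamma/\kappa$ is positive and Lipschitz. The function $\Phi_B$ is bounded uniformly in $\eta$, so changes of $\gamma(w)$ contribute only $O(\eta B)$ to the jumps of $\gamma\Phi_B$. By (3.10) and (3.11), the function $\Phi=\Phi_A+\gamma\Phi_B$ has rate $\eta\ell\gamma(w)$.

Both $\Phi-\log N$ and the jumps of $\Phi$ are $O(B)$. Thus (3.1) gives
$$\Bigl|\log\frac{N_t}{N_0}-\eta\ell\int_0^t\gamma(w)-M_t\Bigr|\le C\bigl(B_t+[\mathcal E_k]_t\bigr).$$
Corollary 3.4 bounds the last term. Next, $N_0$ is comparable to $|\omega(0)|$, and with $b=\eta$,
$$|\log N-\log|\omega||\le C+\log(1+Z^2+P^2).$$
Proposition 3.3 bounds this difference. Taking expectations, or dividing by $t$, gives the two bounds on $\mathcal R_t$.

Finally, start from the vector of all ones. Since $\mathbb A(t)$ is non-negative, $cN_t\le\|\mathbb A(t)\|\le CN_t/\eta$. This proves the last assertion. ∎

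### 3.5 The mean drift: proof of Corollary 1.2

Let $S_i^+$ be the running sum of $x_i$ over output spikes. Let $S_i^-$ be the running sum of $y$ over the input spikes of synapse $i$. Both use the values that enter the updates.

**Lemma 3.5.** *There are functions $\Xi_i^\pm=O(B)$ and a Lipschitz function $\alpha_i(w)$ such that, up to errors $O(\eta B^2)$,*
$$\mathcal A(S_i^++\Xi_i^+)=\alpha_i,\qquad\mathcal A(S_i^-+\Xi_i^-)=\nu_i\tau_-r,\qquad\mathcal J(S_i^\pm+\Xi_i^\pm)=0.$$
*Moreover $-1\le\alpha_i/\nu_i-\tau_+r\le2$.*

*Proof.* Evaluate $H$ at $\varphi\in[0,T)$, so that it drops by $1$ when the neuron fires. By (3.6), we may take $\Xi_i^-=\nu_i\tau_-(y+H)$.

Let $\xi$ solve $(1/\tau_+-\mathcal L)\xi=r-H/\tau_+$. The solution operator preserves order and $0\le H\le1$, so $\tau_+r-1\le\xi\le\tau_+r$. Up to the stated errors, $S_i^++x_i(H+\xi)$ does not jump at spontaneous spikes, and its generator is
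$$x_i\bigl(r-H/\tau_++(\mathcal L-1/\tau_+)\xi\bigr)+\nu_i(H\circ g_i+\xi\circ g_i).$$
The first term vanishes. Let $\alpha_i$ be the $\pi_w$-mean of the second, and remove its dependence on the phase by Lemma 3.1(c). The bounds follow from $0\le H\circ g_i\le2$. ∎

Setting $\eta=0$ identifies $\alpha_i$ and $\nu_i\tau_-r$ as the long-run growth rates of $S_i^\pm$ in the frozen neuron. Hence $\alpha_i\ge0$ and
$$F_i(w)=f_+(w_i)\alpha_i(w)-f_-(w_i)\nu_i\tau_-r(w).\tag{3.12}$$

The first part of Corollary 1.2 follows from Theorem 1.1, since $\mathbb A^*=\mathbb A$ and $\min\gamma>0$. For the second part, let $U=|w-w^*|^2$ in the Euclidean norm. At each event,
$$\Delta w_i=\eta\bigl(f_+(w_i)\Delta S_i^+-f_-(w_i)\Delta S_i^-\bigr)+O(\eta^2B^2).$$
Therefore
$$U/\eta+\sum_i\partial_iU\,\bigl(f_+(w_i)\Xi_i^+-f_-(w_i)\Xi_i^-\bigr)$$
has generator $\nabla U\cdot F+O(\eta B^2)$, and its jumps at spontaneous spikes are $O(\eta B^2)$. This gives $\int_0^tU\preceq C_\eta+C\eta t$. The long-run average of $|\gamma(w)-\gamma(w^*)|$ is then $O(\sqrt\eta)$, and Theorem 1.1 completes the proof. ∎

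For the multiplicative rule, (3.12) gives
$$(F(w)-F(w'))\cdot(w-w')\le-\bigl(c-C(w_{\max}-w_{\min})\bigr)|w-w'|^2.$$
The constants are uniform over weight ranges inside a fixed compact subset of $(0,1)$. A narrow range therefore gives the contraction used in Section 1.1.

### 3.6 Ceiling and floor events: proof of Theorem 1.3

The sufficient condition follows from (3.12), Lemma 3.5 and $r\ge1/T$. In general, the hypothesis gives each $F_i$ a constant sign and $|F_i|\ge c$.

*Step 1: the weights stay near the bounds.* Suppose $F_i>0$, the other case being symmetric. Put
$$d_i=(w_{\max}-w_i)/\eta,\qquad X_i=d_i-A_+\Xi_i^++A_-\Xi_i^-=d_i+O(B).$$
If truncation of $d_i$ is ignored, $X_i$ has generator $-F_i+O(\eta B^2)$. Its jumps are then $O(B)$ at input events and $O(\eta B^2)$ at spontaneous spikes.

A ceiling event requires $d_i=O(B)$, and a floor event lowers $d_i$. In either case truncation raises $X_i^2$ by at most $CB^2$. Since $\eta d_i\le C$, we obtain
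$$\mathcal AX_i^2\le-cd_i+CB^4,\qquad\mathcal JX_i^2\le CB^4.$$
So the upper long-run average of $d=\sum d_i$ is almost surely at most $C$.

*Step 2: truncation comes soon.* Fix $L\ge1$ and consider the block $[t,t+L]$. Write $\mathbb E_t$ for expectation given the past, and evaluate $d$ and $B$ at time $t$. Let $\zeta_i$ be the waiting time for the next truncation of synapse $i$, capped at $L$. Put $\zeta=\max\zeta_i$.

Apply optional stopping at $\zeta_i$ to $X_i$, omitting the final truncation. The stopped value is at least $-CB(t+\zeta_i)$. Also $\mathbb E_tB(t+\zeta_i)^2\le B^2+CL$, because $\mathcal AB^2\le C$. Hence
$$\mathbb E_t\zeta\le C(d+B+\sqrt L)+C_L\eta B^2.\tag{3.13}$$

*Step 3: the phase contracts.* Let $\Pi(\theta)$ be the product of the factors $g_i'$ over the input spikes in $(t,t+\theta]$. By (3.4), the generator of $\log(h\Pi)$ is
$$\sum_i\nu_i(\log\rho_i-\rho_i+1)+O(\eta B).$$
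The sum has $\pi_w$-mean at most $-c\,\pi_w(D)\le-c_2$, where we take $0<c_2\le\min(1,1/\tau_-)$. Lemma 3.1(c) and Doob's inequality give a random variable $R\ge0$ with
$$\log\frac{\Pi(\theta')}{\Pi(\theta)}\le-c_2(\theta'-\theta)+R\quad(0\le\theta\le\theta'\le L),\qquad\mathbb E_tR\le C\sqrt L+C_L\eta B.$$
Its second moment is bounded in $t$. For $\eta=0$, the same computation shows that the frozen neuron has a negative exponent.

*Step 4: one block.* Let $n(\theta)$ count the events in $(t,t+\theta]$. Then $\mathbb E_tn(\zeta)\le C(1+\mathbb E_t\zeta)$. Write the product over the block as $A^\circ+A'$, where $A^\circ$ omits the feedback terms carrying a factor $\eta$ in (2.1) and (2.2).

If $\zeta<L$, the weight perturbation under $A^\circ$ vanishes from time $t+\zeta$ on. After that, $\psi$ is multiplied only by the factors $g_i'$, and $q$ is a decaying sum. In all cases,
$$\log\|A^\circ\|\le Y^\circ:=C(1+n(\zeta))+\log(1+n(L))-c_2(L-\zeta)+R.$$
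Expanding the product also gives $\|A'\|\le\eta e^{Y'}$, where
$$Y'=(1+n(L))\log\bigl(C(B+n(L))\bigr),\qquad\mathbb E_tY'^2\le C_LB^2.$$
Since $Y^\circ\ge-L$, for $\ell\ge2L$ we have
$$\log\|A^\circ+A'\|\le\log2+Y^\circ+\max(Y'-\ell+L,0)\le Y_t:=\log2+Y^\circ+Y'^2/\ell.$$
By (3.13) and Step 3,
$$\mathbb E_tY_t\le-c_2L+C(d+B+\sqrt L)+C_LB^2/\ell.$$

*Step 5: many blocks.* Use submultiplicativity and average over the position of the first block. The incomplete blocks at the two ends contribute at most $o(t)$ almost surely, so
$$\log\|\mathbb A^*(t)\|\le\frac1L\int_0^{t-L}Y_{t'}\,dt'+o(t).$$
Integrate $Y_{t'}-\mathbb E_{t'}Y_{t'}$ over consecutive intervals of length $L$. The even-numbered integrals are martingale differences bounded in mean square, and so are the odd-numbered ones. We may therefore replace $Y_{t'}$ by $\mathbb E_{t'}Y_{t'}$ at a cost of $o(t)$. By Step 1, almost surely
$$\limsup_{t\to\infty}t^{-1}\log\|\mathbb A^*(t)\|\le-c_2+C/\sqrt L+C_L/\ell.$$
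Choose $L$ large and then $\eta$ small. ∎

## 4. Discussion

For this neuron, stability of the mean drift does not imply stability of a trajectory. When learning is slow, every rule of Section 2 with soft bounds is sensitive. This includes rules that are exactly additive outside thin layers at the two bounds. Under the hypothesis of Theorem 1.3, the same additive rule with a true ceiling and floor is insensitive. In that regime the stabilizing effect seen in the simulations of [1] holds for the ceiling and floor events that the dynamics itself generates.

The results have four limits.

- They concern infinitesimal perturbations. A finite perturbation can reverse the order of an input and an output spike, and we make no claim about how far two copies eventually separate.
- The threshold on $\eta$ is not explicit, and it may be very small when the restoring force is strong.
- The identity (3.3) needs each input spike to act as a circle homeomorphism. This fails for a subthreshold bias or a reset to a fixed value. Postsynaptic potentials with a finite rise time, as in [1], are also not covered.
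- For the additive rule with a drift that changes sign, we obtain only the upper bound from Theorem 1.1 and the entrywise inequality $\mathbb A^*\le\mathbb A$. The sign of the exponent in that case remains open.

## References

[1] S. Sengupta, K. S. Gurumoorthy and A. Banerjee, *Sensitivity analysis of neuronal dynamics based on additive STDP rule*, arXiv:1503.07490 (2015).

[2] S. Song, K. D. Miller and L. F. Abbott, *Competitive Hebbian learning through spike-timing-dependent synaptic plasticity*, Nature Neuroscience, 3 (2000), pp. 919–926.

[3] M. C. W. van Rossum, G. Q. Bi and G. G. Turrigiano, *Stable Hebbian learning from spike timing-dependent plasticity*, Journal of Neuroscience, 20 (2000), pp. 8812–8821.

[4] J. Rubin, D. D. Lee and H. Sompolinsky, *Equilibrium properties of temporally asymmetric Hebbian plasticity*, Physical Review Letters, 86 (2001), pp. 364–367.

[5] P. Robert and G. Vignoud, *On the spontaneous dynamics of synaptic weights in stochastic models with pair-based STDP*, arXiv:2111.07919 (2021).

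[6] D. G. Clark and L. F. Abbott, *Theory of coupled neuronal-synaptic dynamics*, Physical Review X, 14 (2024), 021001.

[7] J. De Simoi, C. Liverani, C. Poquet and D. Volk, *Fast-slow partially hyperbolic systems versus Freidlin–Wentzell random systems*, arXiv:1607.04319 (2016).

[8] B. Derrida and H. J. Hilhorst, *Singular behaviour of certain infinite products of random 2×2 matrices*, Journal of Physics A, 16 (1983), pp. 2641–2654.

[9] G. Genovese, G. Giacomin and R. L. Greenblatt, *Singular behavior of the leading Lyapunov exponent of a product of random 2×2 matrices*, Communications in Mathematical Physics, 351 (2017).

[10] B. Havret, *Regular expansion for the characteristic exponent of a product of 2×2 random matrices*, Mathematical Physics, Analysis and Geometry, 22 (2019).

[11] F. Comets, G. Giacomin and R. L. Greenblatt, *Continuum limit of random matrix products in statistical mechanics of disordered systems*, Communications in Mathematical Physics, 369 (2019).

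[12] H. Kesten, *Random difference equations and renewal theory for products of random matrices*, Acta Mathematica, 131 (1973), pp. 207–248.

[13] D. S. Goldobin and A. Pikovsky, *Synchronization and desynchronization of self-sustained oscillators by common noise*, Physical Review E, 71 (2005), 045201.

[14] G. C. Papanicolaou, D. Stroock and S. R. S. Varadhan, *Martingale approach to some limit theorems*, in Papers from the Duke Turbulence Conference, Duke University, 1977.

[15] J. T. C. Schwabedal and A. Pikovsky, *Phase description of stochastic oscillations*, Physical Review Letters, 110 (2013), 204102.
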